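# Tight Worst-Case Rates for the Kernel Weights of Smooth Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth multiple kernel learning (Xu et al. 2010) regularizes the weights of $m$ kernels by their entropy, runs $N$ steps of Nesterov's method on the dual variables, and reads the weights off the last iterate. Its $O(\sqrt{\ln m}/N)$ guarantee concerns only the dual objective. We determine the worst-case error of the weights, up to absolute constants and for every smoothing parameter, when the prox-function is centered at the starting point. With the parameter that yields the guarantee, this error does not tend to zero, even for two kernels on seven samples. For $\ln m\le N$, the best parameter gives $\Theta((\ln m/N)^{2/3})$. If also $m\ge N$, tuning the parameter and selecting the best of all iterates gives $\Theta(\sqrt{\ln m}/N^{3/4})$. The last-iterate result extends to a prox-function centered at the origin when the normalized smoothing parameter is at least $N^{-4/3}$.

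## Introduction

Multiple kernel learning (MKL) chooses a convex combination of base kernels together with a classifier (Lanckriet et al. 2004). The combination weights are its main product: they define the kernel used for prediction and indicate which features matter.

There are two common ways to compute them. Alternating methods keep the weights as variables and train an SVM after each update (Sonnenburg et al. 2006; Rakotomamonjy et al. 2008). The smooth method of Xu et al. (2010) eliminates the weights through an entropy regularizer and optimizes the SVM variables by the scheme of Nesterov (2005). It then recovers the weights by a softmax at the final iterate and trains an SVM with them.

The convergence theory of Xu et al. stops before this last step. We ask how accurate the recovered kernel is, and how far tuning the smoothing parameter or stopping at a better iterate can improve it.

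We give matching upper and lower bounds. With the prox-function centered at the starting point and the best tuning, the dependence on $N$ is $N^{-2/3}$ for the last iterate, $N^{-3/4}$ for the best iterate when $m\ge N$, and $N^{-1}$ for the best mixture of iterates. In particular, no choice of smoothing parameter and stopping rule gives the weights the $1/N$ rate of the objective. Without retuning, the last weights can have constant error.

The main construction makes the iterates circle inside a funnel formed by the kernels. A nearly conserved angular momentum keeps them away from its axis, so every iterate has inaccurate weights, although their average is accurate.

Our lower bounds concern this method, not all first-order methods. The examples depend on $N$ and the smoothing parameter, and we do not optimize constants.

## Related Work

Let $G_1,\dots,G_m\succeq0$ be the $n\times n$ kernel matrices conjugated by the diagonal matrix of labels. As in Xu et al., there is no bias term. Put
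$$Q=[0,C]^n,\qquad q_i(\alpha)=\tfrac12\alpha^\top G_i\alpha,\qquad q_p=\sum_ip_iq_i .$$
MKL minimizes $\varphi(p)=\max_{\alpha\in Q}\{\mathbf 1^\top\alpha-q_p(\alpha)\}$ over the simplex. Let $f(\alpha)=-\mathbf 1^\top\alpha+\max_iq_i(\alpha)$ and $f^*=\min_Qf$. By the minimax theorem, the error of a weight vector is
$$\Delta(p):=\varphi(p)-\min\varphi=f^*-\min_{v\in Q}\{-\mathbf 1^\top v+q_p(v)\}.\tag{1}$$

The smoothed objective and its weights are
$$F(\alpha)=-\mathbf 1^\top\alpha+\lambda\ln\sum_ie^{q_i(\alpha)/\lambda},\qquad \theta_i(\alpha)=\frac{e^{q_i(\alpha)/\lambda}}{\sum_je^{q_j(\alpha)/\lambda}}.\tag{2}$$
Our $\lambda$ is half that of Xu et al. Since entropy is at most $\ln m$,
$$f(\alpha)\le F(\alpha)\le-\mathbf 1^\top\alpha+q_{\theta(\alpha)}(\alpha)+\lambda\ln m.\tag{3}$$

Let $\Lambda=\max_i\|G_i\|>0$, $R^2=nC^2$ and $S=\Lambda R^2$. Always $\Delta\le S/2$. We set $\mu=\lambda/S$ and $L=\Lambda(1+1/\mu)$. For $\mu\le1$, this $L$ is within a factor of eight of the constant used by Xu et al. Let $\Pi$ be the projection onto $Q$, and put
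$$a_k=\frac{k+1}2,\qquad A_k=\sum_{j\le k}a_j=\frac{(k+1)(k+2)}4,\qquad \tau_k=\frac{a_{k+1}}{A_{k+1}}=\frac2{k+3}.$$

**Algorithm 1** (Smooth MKL)

1. Let $\alpha^0$ solve the SVM problem with the average kernel.
2. For $k=0,\dots,N$, compute $\theta^k=\theta(\alpha^k)$, $g^k=\nabla F(\alpha^k)$, and
$$\beta^k=\Pi\Big(\alpha^k-\frac{g^k}L\Big),\quad \gamma^k=\Pi\Big(\alpha^0-\frac1L\sum_{j\le k}a_jg^j\Big),\quad \alpha^{k+1}=\tau_k\gamma^k+(1-\tau_k)\beta^k .$$
3. Return $\theta^N$.

Here the prox-function is centered at the starting point, as Nesterov's theorem requires. Xu et al. use the same start but print the formula for $\gamma^k$ with $0$ in place of $\alpha^0$. Theorem 7 treats that variant. Their $O(S\sqrt{\ln m}/N)$ bound on the objective corresponds to $\mu\asymp1/(N\sqrt{\ln m})$. Throughout, $\asymp$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

Recovery of the eliminated variable has mostly been studied through upper bounds. Nesterov (2005) proved that a weighted average converges at the rate of the objective. For the last iterate, the standard argument loses a square root (Devolder, Glineur, and Nesterov 2012; Beck and Teboulle 2014; Necoara and Patrascu 2016). Here it gives $\mu\ln m+1/(\mu N)$, and hence $N^{-1/2}$ at best. Devolder et al. avoid the loss by changing the method, adding a second regularizer.

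For the best iterate, the relevant result is the $O(N^{-3/2})$ bound on the smallest gradient (Nesterov 2012), applied to primal recovery by Kim and Fessler (2016). Taylor, Hendrickx, and Glineur (2017) gave numerical evidence that this order is tight for general smooth functions in high dimension.

Recent work settles the oracle complexity of matrix games up to logarithms (Kornowski and Shamir 2026; Karmarkar, O'Carroll, and Sidford 2026) and shows that log-sum-exp is a nearly optimal smoothing (Samakhoana and Grimmer 2025). Neither concerns the weights along Nesterov's iterates. We know of no earlier matching lower bounds for those weights.

## Accuracy of the Recovered Weights

### Main Result

Fix $N\ge1$, $m\ge2$ and $\mu>0$. Let $E_{\rm last}\ge E_{\rm best}\ge E_{\rm mix}$ be the suprema, over all problems with at most $m$ kernels, of
$$\frac{\Delta(\theta^N)}S,\qquad \min_{k\le N}\frac{\Delta(\theta^k)}S,\qquad \min_{p\in{\rm conv}\{\theta^0,\dots,\theta^N\}}\frac{\Delta(p)}S .$$

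**Theorem 1.** *For Algorithm 1,*
$$E_{\rm last}\asymp\min\Big\{1,\ \mu\ln m+\frac1{\mu^2N^2}\Big\},\qquad E_{\rm mix}\asymp\min\Big\{1,\ \mu\ln m+\frac1{\mu N^2}\Big\}.$$
*If $m\ge N$, then also*
$$E_{\rm best}\asymp\min\Big\{1,\ \mu\ln m+\frac1{\mu N^{3/2}}\Big\}.$$
*All three lower bounds hold with $n=7$.*

Substituting for $\mu$, or minimizing over it, gives the following.

**Corollary 2.** *For Algorithm 1 with $\ln m\le N$, the worst-case errors have these orders.*

| Weights | $\mu\asymp1/(N\sqrt{\ln m})$ | Best $\mu$ |
|---|---|---|
| Last iterate | $1$ | $(\ln m/N)^{2/3}$ |
| Best iterate, $m\ge N$ | $\sqrt{\ln m/N}$ | $\sqrt{\ln m}/N^{3/4}$ |
| Best mixture | $\sqrt{\ln m}/N$ | $\sqrt{\ln m}/N$ |

The new parts are the lower bounds and the upper bound on $E_{\rm last}$. The other two upper bounds follow the known arguments cited above.

### Upper Bounds

We may assume $\mu\le1$. Let $\alpha^*$ minimize $F$ on $Q$, and let $p=\theta(\alpha^*)$. We first show that, apart from the smoothing bias, the MKL error is at most quadratic in the Hellinger distance to $p$.

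**Lemma 3.** *Every weight vector $\theta$ satisfies $\Delta(\theta)\le2\lambda\ln m+4S\|\sqrt\theta-\sqrt p\|^2$.*

*Proof.* Fix $v\in Q$ and put
$$d=v-\alpha^*,\quad t_i=\sqrt{d^\top G_id}\le\sqrt S,\quad r_i=|\sqrt{p_i}-\sqrt{\theta_i}|,\quad \delta_i=\max_jq_j(\alpha^*)-q_i(\alpha^*)\le S/2 .$$
Optimality of $\alpha^*$ gives $\mathbf 1^\top d\le\sum_ip_id^\top G_i\alpha^*$. Also $|d^\top G_i\alpha^*|\le\sqrt S\,t_i$. Hence
$$f(\alpha^*)+\mathbf 1^\top v-q_\theta(v)\le\sum_i\theta_i\delta_i+\sum_i\Big(|p_i-\theta_i|\sqrt S\,t_i-\tfrac12\theta_it_i^2\Big).$$
By (3) and $\theta_i\le2p_i+2r_i^2$, the first sum is at most $2\lambda\ln m+S\sum_ir_i^2$. Since $|p_i-\theta_i|\le r_i^2+2r_i\sqrt{\theta_i}$, term $i$ of the second sum is at most $3Sr_i^2$. Now use (1). ∎

The next lemma is Nesterov's estimate with its slack retained. Put
$$\ell_k(v)=F(\alpha^k)+\langle g^k,v-\alpha^k\rangle,\qquad \psi_k(v)=\tfrac L2\|v-\alpha^0\|^2+\sum_{j\le k}a_j\ell_j(v).$$

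**Lemma 4.** *For $\mu\le1$ and $v\in Q$,*
$$A_kF(\beta^k)+\tfrac L2\|v-\gamma^k\|^2+\tfrac{3L}{16}\sum_{j\le k}A_j\|\beta^j-\alpha^j\|^2\le\psi_k(v)\le A_kF(v)+\tfrac L2\|v-\alpha^0\|^2.\tag{4}$$

*Proof.* The Hessian of $F$ is $\sum_i\theta_iG_i+\lambda^{-1}{\rm Cov}_\theta(G_i\alpha)$. Since $\|G_i\alpha-\Lambda\alpha/2\|\le\Lambda R/2$, its norm on $Q$ is at most $\Lambda(1+1/(4\mu))\le5L/8$. Therefore
$$U_k:=\min_{v\in Q}\{\ell_k(v)+\tfrac L2\|v-\alpha^k\|^2\}\ge F(\beta^k)+\tfrac{3L}{16}\|\beta^k-\alpha^k\|^2 .$$
Let $\psi_k^*=\min_Q\psi_k$. Then $\psi_0^*\ge A_0U_0$, and $\psi_k(v)\ge\psi_k^*+\frac L2\|v-\gamma^k\|^2$. With $v'=\tau_kv+(1-\tau_k)\beta^k$, convexity and $A_{k+1}\tau_k^2\le1$ give
$$\psi_{k+1}(v)-\psi_k^*+A_kF(\beta^k)\ge A_{k+1}\big(\ell_{k+1}(v')+\tfrac L2\|v'-\alpha^{k+1}\|^2\big)\ge A_{k+1}U_{k+1}.$$
Minimizing over $v$ and summing proves the left inequality. The right one is convexity. ∎

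*Proof of the upper bounds in Theorem 1.* Note that $LR^2\le2S/\mu$.

For the last iterate, (2) and optimality of $\alpha^*$ give, for $\alpha\in Q$,
$$F(\alpha)-F(\alpha^*)\ge\lambda\,{\rm KL}(p\,\|\,\theta(\alpha))\ge\lambda\|\sqrt{\theta(\alpha)}-\sqrt p\|^2 .$$
By (4), $\|\sqrt{\theta(\beta^{N-1})}-\sqrt p\|\le2/(\mu N)$. Each $q_i$ changes by at most $2S/N$ between $\beta^{N-1}$ and $\alpha^N$. Differentiating (2) shows that the map from $(q_i)$ to $\sqrt\theta$ is $1/(2\lambda)$-Lipschitz from $\ell_\infty$ to $\ell_2$. Thus $\|\sqrt{\theta^N}-\sqrt p\|\le3/(\mu N)$, and Lemma 3 gives $E_{\rm last}\le2\mu\ln m+36/(\mu N)^2$.

For the other two bounds, (3) and convexity give
$$-\mathbf 1^\top v+q_{\theta^k}(v)\ge\ell_k(v)-\lambda\ln m.\tag{5}$$
Averaging (5) with weights $a_k/A_N$ and using (4) yields $E_{\rm mix}\le\mu\ln m+4/(\mu N^2)$.

The optimality condition for $\beta^k$ gives $\ell_k(v)\ge U_k-LR\|\beta^k-\alpha^k\|$, and $U_k\ge f^*$. By (4) at $v=\alpha^*$, some $k\le N$ has $\|\beta^k-\alpha^k\|^2\le32R^2/N^3$. Then (5) yields $E_{\rm best}\le\mu\ln m+12/(\mu N^{3/2})$. ∎

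## Worst-Case Examples

The examples are guided by the picture of Nesterov's method as a particle with vanishing friction (Su, Boyd, and Candès 2016). All proofs concern the discrete iteration.

### Reduction to Three Variables

Let $X=[-\frac12,\frac12]^3$. Call $q(x)=c+v^\top x+\frac\rho2\|x\|^2$ *admissible* if $|c|\le\frac1{16}$ and $8\|v\|^2\le\rho\le\frac18$.

**Lemma 5.** *For admissible $q_1,\dots,q_m$, there is an MKL problem with $n=7$, $C=1$ and $\Lambda=2$ in which*
$$\Delta(p)=\min_X\max_iq_i-\min_Xq_p .$$
*On this problem, Algorithm 1 becomes the same iteration for $F=\lambda\ln\sum_ie^{q_i/\lambda}$ on $X$, started at a minimizer of $\sum_iq_i$, with $1/L$ replaced by $\eta=1/(2L)$.*

*Proof.* For $j\le3$, put $y_j=\alpha_{2j-1}+\alpha_{2j}$ and $x_j=(\alpha_{2j-1}-\alpha_{2j})/2$. Put $z=\alpha_7$. Associate with $q$ the matrix $G$ defined by
$$\tfrac12\alpha^\top G\alpha=\tfrac12\|y\|^2+\tfrac\rho2\|x\|^2+z\,v^\top x+(c+\tfrac18)z^2 .$$
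By admissibility, the form in $(x,z)$ is positive semidefinite with norm at most $1/2$. The form in $y$ acts on the orthogonal subspace, with eigenvalue $2$.

The $z$-derivative of $-\mathbf 1^\top\alpha+\frac12\alpha^\top G\alpha$ is at most $-1/2$ on $Q$. Its dependence on $y$ is minimized at $y=\mathbf 1$, which is compatible with every $x\in X$. So all the minimizers in question lie in the slice $y=\mathbf 1$, $z=1$. There this function equals $q(x)$ plus a constant independent of $q$.

On the slice, the two gradient entries of pair $j$ are $\pm\frac12\partial F/\partial x_j$. The updates and projections therefore preserve the slice and act on $x$ as claimed. ∎

We now use these coordinates, with $f=\max_iq_i$. Squared distances are halved, so (4) holds with $1/\eta$ in place of $L$. Here $\lambda=14\mu$, and $\lambda/60\le\eta\le\lambda/56$ when $\lambda\le1$.

**The smoothing bias.** Take the constant functions $q_1=c=\min\{\frac1{16},\lambda\ln m\}$ and $q_2=\dots=q_m=0$. Every iterate has $\theta_1\le m/(2m-1)\le2/3$, so every mixture has error at least $c/3$. Thus
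$$E_{\rm mix}\gtrsim\min\{1,\lambda\ln m\}.\tag{6}$$

By (6), we may assume that $\lambda$ is below a small absolute constant. We may also assume that $N$ exceeds a large absolute constant $N_0$. Indeed, $E_{\rm mix}$ is nonincreasing in $N$, and its claimed lower bound at $N_0$ is bounded away from zero uniformly in $\lambda$.

**Unprojected motion.** While no projection is active, solving the recursion gives
$$\alpha^k=\alpha^0-\eta\sum_{j<k}\big(a_j-(a_j-1)A_j/A_k\big)g^j .$$
Hence
$$\alpha^{k+1}-\alpha^k=-\eta\Big(g^k+\sum_{j=0}^k\frac{(j-1)(j+1)(j+2)}{(k+1)(k+2)(k+3)}\,g^j\Big).\tag{7}$$
Inside the parentheses, the total coefficient of each $g^j$ has absolute value at most $2$. These coefficients sum to $k/4+2/3$, and their absolute values sum to at most $k/4+1$.

### Examples with Two Kernels

One kernel supplies a gentle slope and the other a wall at position $b\in[\frac1{20},\frac14]$. Put
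$$s=\min\{10^{-2},1/(\eta N^2)\},\qquad D(t)=2st+(\tfrac1{16}-4s^2)t^2,$$
$$q_1(x)=-sx_1+4s^2\|x\|^2,\qquad q_2(x)=sx_1+\tfrac1{16}\|x\|^2-D(b).$$
Both are admissible. The iterates start at $0$ and stay on the first axis, so we treat them as scalars.

Write $w_k=\theta_2^k$. Its odds $w_k/(1-w_k)$ equal $e^{(D(\alpha^k)-D(b))/\lambda}$, and
$$g^k=-s+8s^2\alpha^k+w_kD'(\alpha^k),\qquad |g^k+s|\le0.04s+0.1w_k .$$
Also $D'(t)\ge0.12t$ for $t\ge0$. Consider the condition
$$\sum_{j\le k}w_j\le s(k+1)/10.\tag{8}$$

**Lemma 6.** *If $k<N$ and (8) holds at indices $0,\dots,k$, then no projection is active through step $k$, and*
$$\eta s(0.22k+0.6)\le\alpha^{k+1}-\alpha^k\le\eta s(0.28k+0.73).$$
*Consequently, for $j\le k+1$ we have $0.11\eta sj^2\le\alpha^j\le0.15$, and $\alpha^j\le0.04$ if also $j\le N/2$.*

*Proof.* Induct on $k$. Before projection, $|\gamma^k|\le1.06\eta sA_k\le0.3$ and $|\beta^k|\le0.15+\eta$. So (7) applies, and it puts the increment within $\eta s(0.03k+0.06)$ of $\eta s(k/4+2/3)$. Sum the increments and use $\eta sN^2\le1$. ∎

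*Proof of the lower bound on $E_{\rm mix}$.* We must show $E_{\rm mix}\gtrsim s$. By (6), assume $s\ge\lambda^2$. Take $b=1/4$. By induction with Lemma 6,
$$w_k\le e^{-(D(0.25)-D(0.15))/\lambda}\le s/100\qquad(k\le N).$$
We have $\min_Xf=q_1(\frac14)$. Every mixture $p$ has $p_2\le s/100$, so
$$\Delta(p)\ge q_1(\tfrac14)-q_p(\tfrac12)\ge s/4-s^2-p_2\ge s/5 .\qquad∎$$

For the last iterate, we move the wall so that the iterates run into it at step $N$.

*Proof of the lower bound on $E_{\rm last}$.* Put $w=10^{-4}\min\{1,(\lambda N)^{-2}\}$. We must show $E_{\rm last}\gtrsim w$. By the preceding bounds, assume $\lambda\le w$ and $s\le10^{-4}w$. Then $s=1/(\eta N^2)\ge\lambda w\ge\lambda^2$.

Let $W(b)=\max_{k\le N}w_k$, a continuous function of $b$. We claim that $W(b)\le w$ implies (8) for every $k<N$. Suppose (8) holds at all indices below $k$.

- For $j\le\min\{k,N/2\}$, we have $\alpha^j\le0.04$ and $b\ge0.05$. Thus $w_j\le e^{-10^{-5}/\lambda}\le s/100$.
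- For $N/2<j<k$, we have $\alpha^j\ge1/40$ and $\alpha^{j+1}-\alpha^j\ge1/(10N)$. Thus the odds grow by a factor of at least $\exp(3\cdot10^{-4}/(\lambda N))$ at this step.

The odds at step $k$ are at most $2w$. If $k>N/2$, summing a geometric series gives
$$\sum_{N/2<j\le k}w_j\le2w\Big(1+\frac{\lambda N}{3\cdot10^{-4}}\Big)\le\frac1{\lambda N}\le\frac{sN}{56}\le\frac{s(k+1)}{28}.$$
This proves the claim.

We know that $W(\frac14)\le s/100<w$. On the other hand, $W(\frac1{20})>w$: otherwise the claim gives $\alpha^N>0.1>b$, and so $w_N>1/2$. Choose $b$ with $W(b)=w$. The iterates are then increasing, so $w_N=w$. Therefore
$$\Delta(\theta^N)\ge\min_Xq_1-q_{\theta^N}(0)\ge wD(b)-s/2\ge10^{-4}w .\qquad∎$$

### An Example in Which Every Iterate Fails

We now prove the lower bound on $E_{\rm best}$ for $m\ge N$. Let $\kappa\le1$ be a small absolute constant, chosen before $N_0$. Put
$$\sigma=10^{-4},\qquad s=\min\{\sigma,\kappa/(\eta N^{3/2})\},\qquad T=(\eta s)^{-1/2}.$$
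Then $N^3\le\kappa^2T^4$. We must show $E_{\rm best}\gtrsim s$. By (6), assume $s\ge10^5\lambda\ln N$. This implies $\lambda\le N^{-3/4}$, and then $s\ge1/N$.

Write $x=(\xi,h)\in\mathbb R^2\times\mathbb R$. Let $u_1,\dots,u_M$ be the vertices of a regular polygon on the unit circle, with $M=\lfloor N/3\rfloor$. Define
$$\begin{aligned}
q_0&=sh+16s^2\|x\|^2&&\text{(gravity)},\\
q_+&=q_0+\tfrac s{100}\big(h-\tfrac3{16}-\tfrac1{10}\xi_2\big)&&\text{(an initial sideways push)},\\
q_j&=\sigma(u_j^\top\xi-h)+8\sigma^2\|x\|^2,\quad1\le j\le M&&\text{(the funnel)}.
\end{aligned}$$
Let $x^0=(\frac1{16},0,\frac14)$, and let $\bar g$ be the mean gradient of these $M+2$ functions at $x^0$. Add $M+2$ copies of
$$q_*=-\tfrac1{16}-(x^0/8+\bar g)^\top x+\tfrac1{16}\|x\|^2 .$$
These copies make $x^0$ the starting point. Since $\|\bar g\|\le2\sigma$, all the functions are admissible, and there are at most $N$ of them.

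**Step 1: confinement.** We have $f(0)=0$ and
$$f(x)\ge\max\{sh,\ \sigma(\|\xi\|/2-h)\}\ge s\|x\|/5 .$$
Since $F(0)\le\lambda\ln N$, the minimizer $x^*$ of $F$ has norm at most $5\cdot10^{-5}$. Hence $\|x^0-x^*\|\le0.26$.

By (4), each $\gamma^k$ is within $0.26$ of $x^*$. The projected gradient step is nonexpansive and fixes $x^*$, so the same holds inductively for $\alpha^k$ and $\beta^k$. Thus all iterates have norm at most $0.27$, and no projection is active.

On this ball $q_*\le-0.04$, so its copies have total weight at most $Ne^{-0.04/\lambda}\le N^{-10}$.

Write $\alpha^k=(\xi^k,h^k)$. Let $\omega_k$ be the total weight of the funnel, let $\bar u_k$ be the mean of the $u_j$ under their normalized weights, and put $P_k=s+\sigma\omega_k$. Then $q_{\theta^k}=c_k+v_k^\top x+\frac{\rho_k}2\|x\|^2$, where $c_k\le0$, $0\le\rho_k\le P_k/100$, and
$$v_k=(1-\omega_k)se_3+\sigma\omega_k(\bar u_k,-1)+\theta_+^k\tfrac s{100}(0,-\tfrac1{10},1)+O(N^{-10}).\tag{9}$$
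Also $g^k=v_k+\rho_k\alpha^k$.

**Step 2: the initial fall.** For $k\le\min\{T,N\}$, we claim
$$\Big\|\alpha^k-x^0+\frac{k^2}{8T^2}e_3\Big\|\le0.01.\tag{10}$$
If (10) holds at $k$, then $\|\xi^k\|\le0.0725$ and $h^k\ge0.115$. The funnel functions are then at most $-0.04\sigma$, so $\omega_k\le N^{-10}$ and $\|g^k-se_3\|\le s/50$. Summing (7) bounds the left side of (10) at the next index by $1/400+O(1/T)$. This proves the claim.

In this phase $\xi_1^k\ge1/20$. For $k\le T/2$, (10) also gives $q_+\ge q_0$, and hence $\theta_+^k\ge1/3$.

If $T\ge N$, go directly to Step 6. Assume from now on that $T<N$.

**Step 3: the push switches off.** For $k>T$, we have $A_{k-1}\ge T^2/4$. By (4), the height of $\beta^{k-1}$ is at most
$$F(\beta^{k-1})/s\le10^{-5}+2(0.26)^2 .$$
Since $\|\alpha^k-\beta^{k-1}\|=O(1/T)$, we get $h^k\le0.14$. It follows that $q_+-q_0\le-2\cdot10^{-4}s$, and so $\theta_+^k\le N^{-10}$.

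**Step 4: the total force is limited.** By (9), $g_3^k\le3s-P_k/2$. Also $\eta\sum_{k\le N}a_kg_3^k=x_3^0-\gamma_3^N\ge-1/2$. Using $A_N\le N^2/3$, we obtain
$$\eta\sum_{k\le N}a_kP_k\le6A_N/T^2+1\le3N^2/T^2.\tag{11}$$

**Step 5: angular momentum.** The vector $\bar u_k$ is the gradient at $\xi^k$ of the convex function $\frac\lambda\sigma\ln\sum_je^{\sigma u_j^\top\xi/\lambda}$, which is invariant under the $M$ reflections of the polygon. Apply monotonicity of the gradient to $\xi^k$ and its mirror image. It shows that no mirror line strictly separates $\bar u_k$ from $\xi^k$. So they lie in a common closed sector of angle $\pi/M$; for points on a mirror line, this follows by continuity.

When $\xi^k\ne0$, the first two coordinates of $g^k$ can therefore be written as
$$\nu_k\xi^k-\mathbb 1_{\{k\le T\}}\frac{s\,\theta_+^k}{1000}\,e_2+\zeta_k,\qquad 0\le\nu_k\le\frac{2P_k}{\|\xi^k\|},\qquad\|\zeta_k\|\le\frac{11P_k}N .$$

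Write $x\times x'=x_1x_2'-x_2x_1'$, set $\gamma^{-1}=\alpha^0$, and define
$$I_k=A_k\,\alpha^k\times\gamma^{k-1}.$$
Then $I_0=0$, and
$$I_{k+1}=A_k\,\beta^k\times\gamma^k=A_k(\alpha^k-\eta g^k)\times(\gamma^{k-1}-\eta a_kg^k).$$
Expanding gives
$$I_{k+1}=(1-\eta\nu_k)I_k+d_k+\varepsilon_k,\tag{12}$$
where
$$d_k=\mathbb 1_{\{k\le T\}}\frac{A_k\theta_+^k}{1000T^2}(a_k\xi_1^k-\gamma_1^{k-1}),\qquad|\varepsilon_k|\le\eta A_ka_k\|\zeta_k\| .$$

By (11), the terms $|\varepsilon_k|$ sum to at most $11N^3/T^2\le11\kappa^2T^2$. By Step 2, $d_k\ge0$ for $k\ge10$, and $d_k\gtrsim T$ for $T/4\le k\le T/2$. The first ten terms are $O(T^{-2})$. Hence $\sum_{k\ge10}d_k\ge4cT^2$ for an absolute constant $c>0$ that does not depend on $\kappa$.

We prove by induction that
$$\|\xi^k\|\ge cT^2/A_k\qquad(T<k\le N).\tag{13}$$
Suppose this holds at all earlier indices above $T$. For $j\le T$, Step 2 gives $\eta\nu_j=O(T^{-2})$. For $T<j<k$, use $A_j\le Na_j$ and (11). Together these give
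$$\sum_{j<k}\eta\nu_j\le O(1/T)+\frac{2N}{cT^2}\cdot\frac{3N^2}{T^2}\le O(1/T)+\frac{6\kappa^2}c\le\frac12$$
for small $\kappa$. Every product of the factors $1-\eta\nu_j$ in (12) thus lies in $[\frac12,1]$. Consequently
$$I_k\ge2cT^2-11\kappa^2T^2-O(T^{-2})\ge cT^2 .$$
Since $I_k\le A_k\|\xi^k\|$, this proves (13).

In particular, $\|\xi^k\|\ge cN^{-1/2}$ for $k>T$. The entropy bound behind (3), together with $\lambda\le N^{-3/4}$, gives
$$\bar u_k^\top\xi^k\ge\|\xi^k\|\cos(\pi/M)-(\lambda/\sigma)\ln M\ge\|\xi^k\|/2 .$$
So $\|\bar u_k\|\ge1/2$ for $T<k\le N$.

**Step 6: every weight vector is inaccurate.** Fix $k\le N$ and use (9).

- If $\sigma\omega_k\le s/4$, the funnel has too little weight. The third coordinate of $v_k$ is at least $3s/4-s/4-s/50$.
- If $\sigma\omega_k>s/4$, then $k>T$, and the funnel weights are unbalanced. The first two coordinates of $v_k$ have norm at least $\sigma\omega_k/2-s/50$.

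In both cases $\|v_k\|\ge P_k/20$. Evaluate $q_{\theta^k}$ at $-v_k/(2\|v_k\|)\in X$ and recall that $\min_Xf=0$. This gives
$$\Delta(\theta^k)\ge P_k/40-P_k/800\ge s/50 .$$
The proof of Theorem 1 is complete. ∎

The same example has $\|g^k\|\ge s/25$ for all $k\le N$. Taking $\lambda=1/N$ shows that the order $N^{-3/2}$ for the smallest gradient of Nesterov's scheme is attained in dimension three, with no projection active.

### Centering at the Origin

**Theorem 7.** *Replace $\alpha^0$ by $0$ in the formula for $\gamma^k$, keeping the starting point. The three upper bounds of Theorem 1 remain valid. The lower bound on $E_{\rm last}$ remains valid for $\mu\ge N^{-4/3}$.*

*Proof.* Center the quadratic term of $\psi_k$ at $0$. In Lemma 4 only the base case changes, to $\psi_0^*\ge A_0U_0-LR^2/4$. This affects only the constants in the upper bounds. Bound (6) also persists, because the score difference in that example is multiplied by $z^2\le1$. It covers bounded $N$, so let $N$ be large.

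Use the two-kernel example with
$$\delta=10^{-4},\quad s=\frac{\delta}{\eta N^2},\quad b\in\Big[\frac\delta{20},\frac\delta4\Big],\quad w=10^{-4}\delta^3\min\{1,(\lambda N)^{-2}\}.$$
By (6), assume $\lambda\le w$. Then $\lambda\le N^{-2/3}$, $L=O(N^{4/3})$ and $s=o(w)$.

Write $\alpha_{1,2}=\frac12+r\pm x$ and $\alpha_7=z$. The other two pair differences stay zero by symmetry. The gradient entries of the first pair are $2r\pm g/2$, where
$$g=(2\theta_2-1)sz+(8s^2\theta_1+\theta_2/8)x .$$
We show that the new center only adds a short transient. The assertions about $x$ and about the projections are proved together, by induction on $k$.

*The coordinate $z$.* Its derivative is at most $-1/2$. So $\gamma_z^k\ge\min\{1,A_k/(2L)\}$, and $z^k\gtrsim1$ for $k\ge k_1:=\lfloor\sqrt L/10\rfloor$. Once $A_k\ge2L$, the quantity $A_k(1-z^k)$ starts at $O(L)$ and falls by at least $A_k/(2L)$ per step until it vanishes. Thus $z^k=1$ for all $k\ge k_2$, where $k_2=O(L^{2/3})=o(N)$.

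*The coordinate $x$.* Suppose no projection acts on the first pair after step $0$. The projection at step $0$ changes each increment in (7) by $O(\eta s)$.

For $k\le k_2$, we have $|g^k|\le2s$. Indeed, this bound at earlier indices gives $|x^k|\le\eta s(k^2/4+O(k))$. If $k\le k_1$, then $|x^k|\le s$. If $k_1<k\le k_2$, then $x^k=o(1)$ and $z^k\gtrsim1$, so $w_k\le s/100$. Either case gives $|g^k|\le2s$.

The transient therefore adds $o(1/N)$ to each increment and $o(1)$ to each position. Restrict the sum in (8) and the maximum defining $W$ to indices above $k_2$. The earlier argument now applies, with positions multiplied by $\delta$ and lower bounds on differences of $D$ by $\delta^2$. It needs positive increments only after step $N/2$, and its numerical bounds absorb the added errors. It yields $b$ with $w_N=w$, so $\Delta(\theta^N)\ge wD(b)-s/2\gtrsim w$. Throughout, $|x^k|$ and $|\gamma_x^k|$ are at most $0.3\delta$.

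*The projections.* Consider first $\beta^k$. If $|r^k|\le1/4$, both coordinates of the pair are far from the boundary. Otherwise the gradient step moves both toward $1/2$. So this projection is inactive.

For $\gamma^k$, the unprojected value is $\gamma_r^k=-\frac12-\frac2L\sum_{j\le k}a_jr^j$. We have $r^0=0$ and $r^1=-\frac13+o(1)$. For $1\le k\le k_1$, we have $\gamma_r^k\le-0.49$ and $\beta_r^k\le r^k+1/L$, so $r^k\le-1/4$. Hence, in this range,
$$\frac{A_k}{3L}\le\frac12+\gamma_r^k\le\frac{A_k}L,\qquad|\gamma_x^k|\le\frac{sA_k}L,$$
and the projection is inactive.

For later steps, put $V_k=A_k(\beta_r^k)^2+\frac L2(\gamma_r^k)^2$. Substituting the updates and using $a_k^2\le A_k$ gives $V_k\le V_{k-1}-a_k(r^k)^2$ for $k\ge2$. Thus, for $k\ge k_1$,
$$V_k\le L/8-L/6400+O(1).$$
So $|\gamma_r^k|\le\frac12-3\cdot10^{-4}$. Since $|\gamma_x^k|\le0.3\delta$, the projection stays inactive. ∎

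## Conclusion

We have determined the worst-case accuracy of the kernel weights produced by smooth MKL with its prox-function centered at the starting point. Retuning the smoothing parameter improves the last iterate from constant error to order $N^{-2/3}$, and no further. For $m\ge N$, selecting the best iterate improves the exponent only to $3/4$. Reaching the $1/N$ rate in general requires mixing the weights or changing the iteration, and Nesterov's weighted average is optimal among mixtures up to a constant.

Two cases remain open: the best-iterate rate with fewer than $N$ kernels, and the lower bounds for the origin-centered variant beyond those of Theorem 7.
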